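# Margin Bounds for Markov Networks and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes margin bound for maximum entropy discrimination Markov networks contains a factor $\ln|\mathcal Y|$, proportional to the number $L$ of output sites, and it makes no use of the graph of the network. We ask how much of this factor the graph can save. For chains, grids and bounded-degree trees, we show that the number of examples needed for a Hamming margin bound to hold for all posteriors is, up to changes of constants, the message length of the best constant-query locally decodable code of length $O(L)$. We also obtain the following unconditional results. 1) At fixed margin, accuracy and KL budget, $O(L^{1-c})$ examples suffice on these graphs, for some $c>0$. 2) No power of $\ln L$ suffices in general. 3) A bound that is polynomial in the inverse margin needs a factor $L^{1-o(1)}$, even on a chain with three labels. 4) On some bounded-degree expanders, $L/(\ln L)^{O(1)}$ examples are needed at constant margin.

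## 1. Introduction

A structured predictor chooses among exponentially many outputs. Markov networks make the choice tractable by requiring the score to decompose over a graph, and on a chain the best of the $m^L$ labelings can be found in time linear in $L$. It is reasonable to hope that the same decomposition also makes learning easier.

Zhu and Xing (2009) introduced maximum entropy discrimination Markov networks (MaxEnDNet), which predict with a score averaged over a learned distribution $p$ of networks. Their generalization bound holds for all $p$ at once, so it also covers approximate posteriors. It assumes only that the total score is bounded. Its complexity term contains $KL(p\|p_0)\ln|\mathcal Y|$, and so it requires more examples than there are sites. The proof treats $\mathcal Y$ as a set with no structure. Bounds that are logarithmic in $L$ are known, but they normalize each local potential separately, which is a much stronger assumption when different sites use different features.

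In this paper we keep the assumption of Zhu and Xing and ask what is gained by knowing that the score is a Markov network on a given graph. The answer involves locally decodable codes, in which any bit of the message can be recovered from a few positions of the codeword. A posterior acts as a codeword of length $O(\ln|\mathcal Y|)$, and an example acts as a decoder. If the graph can be cut into small pieces, the decoder needs only a few queries, and the bound on the total score lets it spread them uniformly. Conversely, MAP inference can run any local decoder. Limits on codes thus give generalization bounds, and constructions of codes give posteriors that overfit.

Section 2 fixes notation and recalls facts about codes. Section 3 proves the equivalence. Section 4 gives stronger lower bounds for chains, and Section 5 treats expanders. Section 6 discusses related work and Section 7 concludes.

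## 2. Preliminaries

Let $G=(V,E)$ have $L$ sites, let $\Sigma$ be a set of $m\ge2$ labels, and let $\mathcal Y=\Sigma^V$. A *network on $G$* is a function
$$\phi(y)=\sum_{v\in V}\phi_v(y_v)+\sum_{uv\in E}\phi_{uv}(y_u,y_v).$$
A *model on $G$* consists of an input space $\mathcal X$, a prior $p_0$ on a standard Borel parameter space, and a measurable discriminant $F(x,y;w)\in[-1,1]$ such that each $F(x,\cdot\,;w)$ is a network on $G$. No bound is imposed on the individual potentials.

A posterior $p$ has score $h_p(x,y)=\langle F(x,y;w)\rangle_p$ and predicts a maximizer $\hat y_p(x)$. Let $\ell(y,y')$ be the fraction of sites at which $y$ and $y'$ differ. For a margin $\gamma\in(0,1]$, the *slack* is
$$\xi_p(x,y)=\max_{y'}\big\{\ell(y,y')-\gamma^{-1}[h_p(x,y)-h_p(x,y')]\big\}.$$
Then $L\xi_p$ is the smallest slack variable that satisfies the expected margin constraints of MaxEnDNet for the discriminant $(L/\gamma)F$. A constant $\gamma$ therefore means a total score of order $L$. Note that $\ell(y,\hat y_p(x))\le\xi_p(x,y)\le3/\gamma$.

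For a distribution $Q$ of examples, let $R(p)=\mathbb E_Q\,\ell(y,\hat y_p(x))$. Let $\hat\xi(p)$ be the mean slack on an i.i.d. sample $\mathcal D$ of size $N$.

Theorem 8 of Zhu and Xing is stated for the unscaled margin $\mathrm{mar}_p(x,y)=h_p(x,y)-\max_{y'\ne y}h_p(x,y')$. It says that with probability at least $1-\delta$, for all $p$ and $\gamma$,
$$\Pr_Q(\mathrm{mar}_p\le0)\le\Pr_{\mathcal D}(\mathrm{mar}_p\le\gamma)+O\left(\sqrt{\frac{\gamma^{-2}KL(p\|p_0)\ln(N|\mathcal Y|)+\ln(N/\delta)}{N}}\right).\tag{1}$$
We mostly work with the slack, which is the quantity that MaxEnDNet trains on, and we return to (1) in Theorem 11.

**Definition 1 (Local codes).** A map $C:\{\pm1\}^k\to\{\pm1\}^n$ is a *$q$-query code* if each $i\in[k]$ has a randomized decoder such that:

- it reads at most $q$ positions, chosen non-adaptively, and reads any given position with probability at most $q/n$;
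- on every codeword $C(\sigma)$ it outputs $\sigma_i$ with probability at least $9/10$.

It is a *parity code* if the decoders output the product of the bits they read and never err. We write $k_q(n)$ for the largest message length of a $q$-query code of length at most $n$.

We use two known facts.

**(F1)** (Katz and Trevisan, 2000, with majority voting.) Up to changes of constants, these codes for constant $q$ are the binary locally decodable codes with a constant number of queries, constant advantage and a constant fraction of corrupted positions. For fixed $q\ge2$, $k_q(n)=O(n^{1-1/q})$.

**(F2)** (Briët, Dvir and Gopi, 2017, Lemma 1.11, combined with F1.) For all $q_0$ and $\delta>0$ there are $q$ and $A$ with the following property. Suppose a map $\{\pm1\}^N\to\{\pm1\}^n$ has decoders that satisfy the first condition of Definition 1 with parameter $q_0$, and that succeed with probability at least $1/2+\delta$ on average over a uniform message and index. Then $N\le A\,k_q(n)$.

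We also use a standard consequence of Hoeffding's lemma. If each of $X_1,\dots,X_J$ is an average of $n$ independent variables with values in $[-M,M]$, then
$$\mathbb E\max_a\,(X_a-\mathbb EX_a)\le M\sqrt{2\ln J/n}.\tag{2}$$

## 3. The Sample Complexity of Averaged Markov Networks

### 3.1 Equivalence with Local Decoding

**Definition 2 (Sample complexity).** $N^*(G,m;\gamma,K,\varepsilon)$ is the largest $N$ for which some model on $G$ and some $Q$ satisfy
$$\mathbb E_{\mathcal D}\sup_{KL(p\|p_0)\le K}\big[R(p)-\hat\xi(p)\big]>\varepsilon .$$
It is $0$ if there is no such $N$. Outer expectations are used where needed.

For $N>N^*$, McDiarmid's inequality shows that with probability at least $1-\delta$, every $p$ with $KL(p\|p_0)\le K$ satisfies
$$R(p)\le\hat\xi(p)+\varepsilon+\frac3\gamma\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

**Definition 3 (Fragile families).** A family of graphs of bounded degree is *fragile* if for every $\theta>0$ there is an $S$ such that each graph in the family has a random partition into parts of size at most $S$ that cuts each edge with probability at most $\theta$.

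Chains are fragile: cut every $\lceil1/\theta\rceil$-th edge, starting from a random offset. Doing the same in each coordinate handles grids of fixed dimension, and doing it by depth handles trees of bounded degree.

**Theorem 4 (Equivalence).** *Fix $m\ge2$.*

*(a) For every fragile family, all $\gamma,\varepsilon\in(0,1]$ and all $K>0$, there are $q$ and $A$ such that every graph in the family satisfies*
$$N^*(G,m;\gamma,K,\varepsilon)\le A\,k_q(AL).$$

*(b) For every $q$ and every graph,*
$$N^*\Big(G,m;\frac1{17q^2},\ln2,2^{-q-2}\Big)\ge\Big\lfloor\frac{k_q(2^{-q}L)}{10}\Big\rfloor .$$

The two parts are proved in Sections 3.2 and 3.3.

**Corollary 5 (Growth in $L$).** *Fix $m$ and a fragile family.*

*(a) For all fixed $\gamma,K,\varepsilon$, there is $c>0$ with $N^*=O(L^{1-c})$.*

*(b) For $\gamma=1/612$, $K=\ln2$, $\varepsilon=2^{-8}$ and large $L$, we have $N^*\ge(\ln L)^{c\ln\ln L/\ln\ln\ln L}$ with an absolute $c>0$.*

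*(c) On chains, $N^*\le L^{o(1)}$ for all fixed $\gamma,K,\varepsilon$ if and only if there is no infinite family of binary constant-query locally decodable codes of polynomial length.*

**Proof.** Parts (a) and (c) follow from Theorem 4 and (F1). Part (b) is Theorem 4(b) applied to the 6-query code of Appendix A. ∎

Better codes improve (b) automatically. A recent preprint (arXiv:2612.15483, Theorem 25) reports binary constant-query codes of length $\exp\exp(O((\ln\ln k)^2))$. With those codes, Theorem 4(b) gives $N^*\ge\exp\exp(c\sqrt{\ln\ln L})$ for suitable constants $\gamma$ and $\varepsilon$. Nothing else in this paper depends on that preprint.

### 3.2 From Posteriors to Codes

Fix a fragile family with degrees at most $\Delta$, where $\Delta\ge1$, and set
$$\kappa=20\Delta^2,\qquad\eta=\frac{\gamma\varepsilon}{16},\qquad T=e^{(K+1)/\eta},\qquad M=T(\kappa+1).$$
Let $S$ be the part size in Definition 3 for $\theta=\eta/(T\kappa)$, and let
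$$n=\lceil2T^2\eta^{-2}\ln(2|\mathcal Y|)\rceil,\qquad q_0=\lceil2M^2\eta^{-2}S\ln m\rceil.$$
Of these quantities only $n$ depends on $L$, and $n=O(L)$.

The first lemma turns the bound on the total score into a bound on the sum of the potentials.

**Lemma 6 (Total size of the potentials).** *Let $\phi$ be a network on $G$ with $|\phi|\le1$, and let $y^\circ\in\mathcal Y$. Then one can write $\phi(y)-\phi(y^\circ)=\sum_{a\in V\cup E}\phi_a(y_a)$ with $\sum_a\|\phi_a\|_\infty\le\kappa$.*

**Proof.** See Appendix B.1. ∎

The second lemma encodes a posterior by the decisions of a rejection sampler. Draw $w_1,\dots,w_n$ from $p_0$ and $u_1,\dots,u_n$ uniformly from $[0,T]$, all independently. For a posterior $p$ with density $r=dp/dp_0$, and for any word $c\in\{0,1\}^n$, define
$$c_j(p)=\mathbb I(u_j\le r(w_j)),\qquad h^c(x,y)=\frac Tn\sum_{j=1}^nc_jF(x,y;w_j).$$

**Lemma 7 (Posteriors as words).** *If $KL(p\|p_0)\le K$, then $\mathbb E\max_y|h^{c(p)}(x,y)-h_p(x,y)|\le2\eta$ for every $x$.*

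**Proof.** Since $r\ln r\ge-1$, we have $K\ge p(r>T)\ln T-1$, and so $p(r>T)\le\eta$. The mean of $h^{c(p)}(x,y)$ is $\int\min(r,T)F\,dp_0$, which is therefore within $\eta$ of $h_p(x,y)$. By (2), applied to the $2|\mathcal Y|$ variables $\pm h^{c(p)}(x,y)$, the expected largest deviation from the mean is at most $\eta$. ∎

The third lemma is the main step. It shows that the slack of an example can be estimated from a few uniformly distributed bits of the word.

**Lemma 8 (Local estimation of the slack).** *Fix $w_1,\dots,w_n$ and an example $(x,y^\circ)$, and let*
$$\Psi(c)=\max_y\{\gamma\ell(y^\circ,y)+h^c(x,y)-h^c(x,y^\circ)\}.$$
*There is a randomized procedure that makes $q_0$ non-adaptive queries to $c$, each uniform on $[n]$, and returns $Z(c)\in[-M,M]$ with $|\mathbb EZ(c)-\Psi(c)|\le2\eta$ for all $c\in\{0,1\}^n$.*

**Proof.** Let $\phi_{ja}$ be the potentials that Lemma 6 gives for $F(x,\cdot\,;w_j)$. Then $\frac Tn\sum_{j,a}\|\phi_{ja}\|_\infty\le T\kappa$. By fragility, there is a partition of $V$ into parts $U$ of size at most $S$ whose cut edges contribute at most $\theta T\kappa=\eta$ to this sum. Deleting the potentials of these edges changes $\Psi(c)$ by at most $\eta$, for every $c$. What remains is
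$$\Psi'(c)=\sum_U\max_{y_U}\frac1n\sum_j\big[\gamma\ell_U(y_U)+Tc_j\phi_{jU}(y_U)\big],$$
where $\ell_U(y_U)=\frac1L\sum_{v\in U}\mathbb I(y_v\ne y_v^\circ)$ and $\phi_{jU}$ is the sum of the potentials $\phi_{ja}$ inside $U$.

Put
$$\nu_{jU}=\frac{|U|}L+\sum_{a\text{ inside }U}\|\phi_{ja}\|_\infty,\qquad\lambda_{jU}=\frac{\nu_{jU}}{\sum_{U'}\nu_{jU'}}.$$
The denominator is at most $\kappa+1$ for every $j$. Hence
$$\Gamma_{jU}(c_j,y_U)=\frac{\gamma\ell_U(y_U)+Tc_j\phi_{jU}(y_U)}{\lambda_{jU}}\in[-M,M].$$
The numbers $\pi(j,U)=\lambda_{jU}/n$ form a probability distribution whose first marginal is uniform, and
$$\Psi'(c)=\sum_U\pi(U)\max_{y_U}\ \mathbb E_{j\sim\pi(\cdot|U)}\Gamma_{jU}(c_j,y_U).$$

The procedure draws $U$ from $\pi$, draws $j_1,\dots,j_{q_0}$ independently from $\pi(\cdot|U)$, and returns
$$Z(c)=\max_{y_U}\frac1{q_0}\sum_t\Gamma_{j_tU}(c_{j_t},y_U).$$
Each $j_t$ is uniform on $[n]$. Given $U$, the maximum is over at most $m^S$ labelings. Jensen's inequality and (2) therefore give $0\le\mathbb EZ(c)-\Psi'(c)\le M\sqrt{2S\ln m/q_0}\le\eta$. ∎

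**Proof (of Theorem 4(a)).** Suppose that the inequality in Definition 2 holds at sample size $N$. Since $R(p)\le\mathbb E_Q\xi_p$, symmetrization gives examples $(x^i,y^i)_{i\le N}$ and posteriors $(p_\sigma)_{\sigma\in\{\pm1\}^N}$ with $KL(p_\sigma\|p_0)\le K$ such that
$$\mathbb E_{\sigma,i}\,\sigma_i\,\gamma\,\xi_{p_\sigma}(x^i,y^i)>\gamma\varepsilon/2=8\eta.$$
Here $\sigma$ and $i$ are uniform. By Lemma 7 we can fix the pairs $(w_j,u_j)$ so that the words $C(\sigma)=c(p_\sigma)$ satisfy
$$\mathbb E_{\sigma,i}\max_y|h^{C(\sigma)}(x^i,y)-h_{p_\sigma}(x^i,y)|\le2\eta.$$

Let $\Psi_i$ and $Z_i$ be given by Lemma 8 for the $i$-th example. The difference between $\Psi_i(C(\sigma))$ and $\gamma\xi_{p_\sigma}(x^i,y^i)$ is at most twice the maximum in the last display. Thus
$$\mathbb E_{\sigma,i}\,\sigma_i\Psi_i(C(\sigma))>4\eta,\tag{3}$$
and Lemma 8 gives $\mathbb E\,\sigma_iZ_i(C(\sigma))>2\eta$.

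Let the $i$-th decoder output a random sign with mean $Z_i/M$. It reads at most $q_0$ positions, reads any given position with probability at most $q_0/n$, and succeeds on average with probability at least $1/2+\eta/M$. After relabeling $\{0,1\}$ as $\{\pm1\}$, (F2) gives $N\le A\,k_q(n)$, with $q$ and $A$ independent of $L$. Since $n=O(L)$, the claim follows. ∎

The graph was used only through Lemma 8. Without it, (2) bounds the left side of (3) by $3T\sqrt{2n\ln2/N}$, because $0\le\Psi_i\le3T$ and there are $2^n$ words. So $N^*=O(\ln|\mathcal Y|)$ on every graph, which is the counterpart of (1) for the slack.

### 3.3 From Codes to Posteriors

Single out a label $0\in\Sigma$, and let $|y|$ be the number of nonzero labels in $y$. A *run* of a decoder is an outcome of its coin tosses. It consists of at most $q$ distinct positions $j_1,j_2,\dots$ and a function $g:\{\pm1\}^q\to\{\pm1\}$ that is applied to the answers. Unused arguments of $g$ are set to $1$.

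Let $H$ be a graph with $b$ sites. A *gadget for $g$ of weight $b_0$* is a function $\psi(y;z)$ that is a network on $H$ in $y$, is affine in $z\in\mathbb R^q$, and has the following properties.

- **(G1)** $\psi(\mathbf 0;z)=0$, $|\partial\psi/\partial z_t|\le b$ for all $t$, and $|\psi|\le6qb$ for $z\in[-1,1]^q$.
- **(G2)** If $g(z)=1$, then $\psi(y;z)\le-|y|$ for all $y$.
- **(G3)** If $g(z)=-1$, then every maximizer of $\psi(\cdot\,;z)$ has $|y|=b_0$, and $\max_y\{|y|+\psi(y;z)\}=2b_0$.

**Lemma 9 (Embedding a code).** *Take a $q$-query code with message length $k$ and length $n$, and suppose that each of its runs has a gadget of weight $b_0$ on $H$. Let $G$ contain $B\ge n$ disjoint copies of $H$. Put $\rho=b_0B/L$, and let $\gamma\le1/(17q^2)$. Then there are a model on $G$ and a distribution $Q$ such that, for $N\le k/10$, each sample determines a posterior $p$ with*
$$KL(p\|p_0)=\ln2,\qquad R(p)\ge0.729\rho,\qquad\mathbb E_{\mathcal D}\,\hat\xi(p)\le0.2\rho .$$
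*If the decoders never err, then $\hat\xi(p)=0$.*

**Proof.** *The data.* Call the copies of $H$ blocks. An input consists of a uniform index $i\in[k]$ and $B$ independent runs of the $i$-th decoder, one for each block. The correct output is always $\mathbf 0$.

Call a block *active* if each position it reads is read by at most $10q^2B/n$ other blocks. Given $i$ and the block's own run, a position is read by at most $qB/n$ other blocks in expectation. By Markov's inequality and a union bound, the block is active with conditional probability at least $9/10$. No position is read by more than $10q^2B/n+1\le11q^2B/n$ active blocks.

*The model.* Let $p_0$ be uniform on the pairs $w=(j,s)\in[n]\times\{\pm1\}$. For a block $\beta$ that reads $j_1,j_2,\dots$, let $\hat z_t^\beta(w)=ns\,\mathbb I(j=j_t)$, with unused coordinates equal to $1$. Let $\psi_\beta$ be the gadget for its run, and define
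$$F(x,y;w)=\frac\gamma L\Big[\sum_{\beta\text{ active}}\psi_\beta\big(y_\beta;\hat z^\beta(w)\big)-|y_{\rm rest}|\Big],$$
where $y_{\rm rest}$ is the labeling outside the active blocks. The coordinates of $\hat z^\beta(w)$ lie in $\{0,1\}$, except for one coordinate equal to $\pm n$ when $\beta$ reads $j$. So (G1) gives
$$|F|\le\frac\gamma L\Big[6qL+\frac{11q^2B}n\,nb\Big]\le17q^2\gamma\le1.$$

*The posterior.* Set $\sigma_i=1$ if the index $i$ occurs in the sample, and $\sigma_i=-1$ otherwise. Let $p$ be uniform on the $n$ pairs $(j,C(\sigma)_j)$. Then $KL(p\|p_0)=\ln2$ and $\langle\hat z_t^\beta\rangle_p=C(\sigma)_{j_t}$. Since the gadgets are affine, $h_p$ evaluates each gadget at the answers that its run receives from $C(\sigma)$.

Let $J(x)$ be the number of active blocks whose run outputs $-1$. By (G2) and (G3), the Hamming loss on $x$ is $b_0J(x)/L$ and the slack is $2b_0J(x)/L$.

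The message $\sigma$ depends on the sampled indices but not on the sampled runs. Each run in a training example therefore outputs $-1$ with probability at most $1/10$, and never does so if the decoders never err. This proves the claims about $\hat\xi$.

A test example has $\sigma_i=-1$ with probability at least $9/10$. In that case each run outputs $-1$ with probability at least $9/10$, and its block is then active with probability at least $9/10$. Hence $R(p)\ge0.729\rho$. ∎

**Proof (of Theorem 4(b)).** Let $H$ have no edges and $b=2^q$ sites, indexed by $u\in\{\pm1\}^q$. Given $g$, put $\psi(y;z)=\sum_u\mathbb I(y_u\ne0)\,\vartheta_u(z)$, where
$$\vartheta_u(z)=\begin{cases}-1,&g(u)=1,\\ 1-\sum_t(1-u_tz_t),&g(u)=-1.\end{cases}$$
For $z\in\{\pm1\}^q$, we have $\vartheta_u(z)=1$ if $u=z$ and $g(z)=-1$, and $\vartheta_u(z)\le-1$ in every other case. Also $|\vartheta_u|\le2q$ on $[-1,1]^q$, and $|\partial\vartheta_u/\partial z_t|\le1$. So $\psi$ is a gadget of weight $1$.

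We may assume $L\ge2^q$. Apply Lemma 9 with $B=\lfloor2^{-q}L\rfloor$ and a code that attains $k_q(2^{-q}L)$. Then $\rho\ge2^{-q-1}$, and the expected value of $R(p)-\hat\xi(p)$ is at least $0.529\rho>2^{-q-2}$. ∎

The same examples apply to ordinary max-margin Markov networks. The feature vector $f(x,y)=(F(x,y;w))_w/\sqrt{2n}$ decomposes over $G$ and has Euclidean norm at most $1$. Moreover $h_p=\mu^\top f$ for $\mu=\sqrt{2n}\,p$, and $\|\mu\|_2^2=2$. Thus $h_p$ is also the score of the Gaussian posterior $\mathcal N(\mu,I)$, whose divergence from the standard normal prior is $1$.

## 4. Overfitting on Chains

The gadget above needs $2^q$ sites and mislabels only one of them. On a chain, the Viterbi path can carry a running product, which gives a much more efficient gadget for parity decoders.

We say that $G$ *overfits up to size $N_0$ at margin $\gamma$* if there are a model on $G$ and a distribution $Q$ such that every sample of size at most $N_0$ admits a posterior with
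$$KL(p\|p_0)=\ln2,\qquad\hat\xi(p)=0,\qquad R(p)\ge2/3.$$
Such a posterior satisfies all the margin constraints of MaxEnDNet with no slack. With three labels, it predicts no better than a random guess.

**Theorem 10 (Zero slack on chains).** *For large $L$, the chain with $L$ sites and three labels overfits*

*(a) up to size $(\ln L)^{c\ln\ln L/\ln\ln\ln L}$ at margin $1/612$, for an absolute $c>0$;*

*(b) up to size $L^{1-\alpha}$ at margin $L^{-\alpha}$, for any fixed $\alpha\in(0,1)$.*

**Proof.** Let $\Sigma=\{0,1,-1\}$, and let $H$ be the path on the sites $0,\dots,q$, so that $b=q+1$. Define
$$\psi(y;z)=|y|-2bP(y;z),\qquad P(y;z)=\mathbb I(y_0=-1)+\mathbb I(y_q=1)+\sum_{t=1}^q\mathbb I(y_t\ne z_ty_{t-1}).\tag{4}$$
Each indicator in the sum is extended affinely from $z_t=\pm1$, and its slope is at most $1/2$ in absolute value. Since $0\le P\le q+2$ on the cube, (G1) holds.

Let $z\in\{\pm1\}^q$. If $P\ge1$, then $\psi\le-|y|$. If $P=0$, then either $y=\mathbf 0$, or $y_t=z_1\cdots z_t$ for all $t$ and $\prod_tz_t=-1$. In the second case $\psi=|y|=b$. So $\psi$ is a gadget of weight $b$ for the product function.

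Now take a parity code with $n\ge11$ and $(q+1)n\le L$, and put $B=\lfloor L/b\rfloor$. Then $\rho\ge n/(n+1)\ge11/12$, so $0.729\rho>2/3$. By Lemma 9, the chain overfits up to size $k/10$ at any margin $\gamma\le1/(17q^2)$.

The first code of Appendix A has $q=6$ and gives (a). For (b), fix $d$ with $2/(d+1)<\alpha$, and let $\tau$ be the largest power of two with $(\tau+1)\tau^d\le L$. The second code of Appendix A has $q=\tau\le L^{1/(d+1)}$ and $k=\Omega(L^{d/(d+1)})$. For large $L$ this gives $1/(17q^2)\ge L^{-\alpha}$ and $k/10\ge L^{1-\alpha}$. ∎

Part (b) rules out every bound of the form $N^*=O(L^{1-c}\gamma^{-a})$ with constants $a,c>0$, already for $K=\ln2$ and $\varepsilon=1/2$. The saving in Corollary 5(a) must therefore deteriorate as the margin shrinks. The same gadget shows that the exponent of $L$ in the original bound (1) is optimal on chains.

**Theorem 11 (The zero-one bound on chains).** *For every $\alpha>0$, inequality (1) fails on chains with three labels if $\ln(N|\mathcal Y|)$ is replaced by $L^{1-\alpha}\ln N$.*

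**Proof.** See Appendix B.2. ∎

## 5. Networks on Expanders

Lemma 6 needs only bounded degree, whereas Lemma 8 also needs fragility. The next theorem shows that bounded degree alone gives no polynomial saving. The reason is that on an expander the maximizing labeling can serve as a probabilistically checkable proof.

**Theorem 12 (Expanders).** *There are constants $m$, $\Delta$, $A$ and $\gamma>0$, and arbitrarily large graphs of degree at most $\Delta$, that overfit with $m$ labels up to size $L/(\ln L)^A$ at margin $\gamma$.*

**Proof.** See Appendix B.3. ∎

At these parameters, with $K=\ln2$ and $\varepsilon=1/2$, the sample complexity is $L^{1-o(1)}$ on the graphs of Theorem 12 and $O(L^{1-c})$ on grids. Both kinds of network have $O(L)$ potentials.

## 6. Related Work

The bound (1) of Zhu and Xing (2009) extends the analysis of averaging classifiers by Langford, Seeger and Megiddo (2001). Bounds that use the decomposition of the score were given by Taskar, Guestrin and Koller (2003), McAllester (2007), Cortes et al. (2016) and Mustafa et al. (2021). The complexity bound of Mustafa et al. is logarithmic in the number of factors, apart from a scale equal to the number of factors times the largest norm of a local feature vector. A bound on the total score does not control this scale, which is of order $\sqrt L$ for the Euclidean features of Section 3.3 when $n$ is proportional to $L$. We know of no earlier bound that is sublinear in $L$ under the assumption of Zhu and Xing alone.

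The closest work in technique is that of Briët, Dvir and Gopi (2017). They characterize locally decodable codes by the failure of the law of large numbers for functions on the Boolean cube whose discrete derivatives have small spectral norm. We take from them the passage from symmetrization to an average-case code, the conversion (F2), and the idea of encoding the set of sampled indices. Our posteriors live on an arbitrary space, and the slack is a maximum over exponentially many labelings with no given spectral bound. Lemmas 6–8 and the gadgets supply the reductions in the two directions.

Several other ingredients have known sources. Rejection sampling against a shared prior is standard in communication complexity (Harsha et al., 2010). Cutting a graph into small parts goes back at least to Baker (1994), and estimating an optimum from sampled parts was developed by Hassidim et al. (2009). Definition 3 is a form of fractional fragility (Dvořák, 2016). Theorem 12 uses the expander replacement of Papadimitriou and Yannakakis (1991). It also certifies message bits by proofs of proximity, as do the relaxed locally decodable codes of Ben-Sasson et al. (2006).

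Our lower bounds concern guarantees that hold for all posteriors, as (1) does. They do not say that the exact minimizer of a regularized objective overfits. Such minimizers can be analyzed by stability (Bousquet and Elisseeff, 2002; Mustafa et al., 2021). For general convex losses, the gap between stability and uniform convergence was shown by Shalev-Shwartz et al. (2010) and widened by Feldman (2016), who also used error-correcting codes.

## 7. Conclusions and Future Work

On chains, grids and bounded-degree trees, the factor $\ln|\mathcal Y|$ is the length of a locally decodable code, and the sample complexity is the length of the message. This gives a polynomial saving at fixed parameters and rules out a polylogarithmic bound. On suitable expanders there is no polynomial saving.

We have not found a closed form for $N^*$ on chains. By Theorem 4, that would require determining the optimal length of constant-query codes, which is open. The upper bound is also far from practical, since on chains our $q$ is exponential in $(K+1)/(\gamma\varepsilon)$. It would be useful to know what happens when $K$ grows with $L$, and whether Theorem 4(a) holds for linear scores under Euclidean norm bounds, where we have only the lower bounds.

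## Appendix A. Two Parity Codes

For a finite field $\mathbb F$ of characteristic two, let $\chi(a)=(-1)^{\mathrm{Tr}\,a}$. This function takes both signs and satisfies $\chi(a+a')=\chi(a)\chi(a')$.

**Matching vector codes.** Efremenko (2012) constructs linear codes $\mathcal E:\mathbb F^k\to\mathbb F^{n_0}$ over a fixed field of characteristic two, with $n_0\le\exp\exp(O(\sqrt{\ln k\ln\ln k}))$. Each message symbol is always recovered as $\sum_{t=1}^3a_t\mathcal E_{j_t}$, where the $a_t$ and $j_t$ depend only on the index and the coin tosses, and each $j_t$ is uniform.

Represent each bit $\sigma_i$ by a symbol whose character is $\sigma_i$, and store $\chi(\lambda\mathcal E_j)$ at position $(j,\lambda)\in[n_0]\times\mathbb F$. For uniform $\lambda$, each of the six positions $(j_t,\lambda)$ and $(j_t,\lambda+a_t)$ is uniform, and the product of their bits is $\sigma_i$. Repeated positions cancel in pairs. So for all large $n$ there is a 6-query parity code of length at most $n$ with $k\ge(\ln n)^{c\ln\ln n/\ln\ln\ln n}$.

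**Reed–Muller codes.** Let $|\mathbb F|=\tau$, and choose $I\subseteq\mathbb F$ of size $\lfloor(\tau-2)/d\rfloor+1\ge(\tau-1)/d$. Given $\sigma\in\{\pm1\}^{I^d}$, interpolate a polynomial $f$ of degree less than $|I|$ in each variable such that $\chi(f(i))=\sigma_i$ on $I^d$. Put $C(\sigma)_j=\chi(f(j))$ for $j\in\mathbb F^d$.

The total degree of $f$ is at most $\tau-2$, so $f$ sums to zero on every line. Hence $\sigma_i$ is the product of the other $\tau-1$ bits on any line through $i$. With $n=\tau^d$, a random such line contains a given $j\ne i$ with probability $(\tau-1)/(n-1)\le\tau/n$. This is a $\tau$-query parity code with $k\ge((\tau-1)/d)^d$.

## Appendix B. Remaining Proofs

### B.1 Proof of Lemma 6

Replace each edge term $e(y_u,y_v)$ by
$$e(y_u,y_v)-e(y_u,y_v^\circ)-e(y_u^\circ,y_v)+e(y_u^\circ,y_v^\circ),$$
move the differences into the site terms, and subtract constants. This gives a decomposition of $\phi-\phi(y^\circ)$ in which a term vanishes whenever one of its arguments agrees with $y^\circ$. In particular, $\|\phi_a\|_\infty\le\max\phi_a-\min\phi_a$.

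Let $I$ be an independent set. Let $y^+$ and $y^-$ agree with $y^\circ$ outside $I$, and let them respectively maximize and minimize each $\phi_v$ with $v\in I$. All edge terms vanish at $y^\pm$, so
$$\sum_{v\in I}\|\phi_v\|_\infty\le\phi(y^+)-\phi(y^-)\le2.$$
The sites can be covered by $\Delta+1$ independent sets, so they contribute at most $2(\Delta+1)\le4\Delta^2$.

Let $\mathcal M$ be an induced matching, with first endpoints $U_1$ and second endpoints $U_2$. Write $y^U$ for the labeling equal to $y$ on $U$ and to $y^\circ$ elsewhere. Then
$$\sum_{uv\in\mathcal M}\phi_{uv}(y_u,y_v)=\phi(y^{U_1\cup U_2})-\phi(y^{U_1})-\phi(y^{U_2})+\phi(y^\circ)\in[-4,4].$$
The terms on the left can be maximized or minimized independently, so their norms sum to at most $8$. Greedy coloring covers $E$ by $2\Delta^2$ induced matchings. The edges therefore contribute at most $16\Delta^2$. ∎

### B.2 Proof of Theorem 11

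Fix $d\ge3$ with $2/d<\alpha$, and take the Reed–Muller code of Appendix A with $\tau\to\infty$. There are $B=(n-1)/(\tau-1)$ lines through each point. Divide a chain of length $L=(\tau+1)B$ into $B$ blocks, each carrying the gadget (4) with $q=\tau$. Then $\tau\le n\le L=O(n)$.

Let the input be a uniform pair $(a,i)\in[B^2]\times I^d$, with correct output $\mathbf 0$. Assign the $B$ lines through $i$ to the blocks. Let the prior be uniform on $w=(j,s)\in[n]\times\{\pm1\}^{B^2}$; an unused uniform coordinate makes it continuous if desired. Put $\hat z_t^\beta(w)=Bn\,s_a\,\mathbb I(j=j_t)$, with the unused coordinate equal to $1$.

Let $\partial(y)$ count the edges of the chain with exactly one zero endpoint, and define
$$F(x,y;w)=\gamma\Big[\frac1L\sum_\beta\psi\big(y_\beta;\hat z^\beta(w)\big)-\partial(y)\Big],\qquad\gamma=\frac1{8L}.$$
Each position is read by at most one block, so $|F|\le\gamma(6\tau+n+L)\le1$.

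Given a sample of size $N=\lfloor B^2k/2\rfloor$, set $\sigma_i^a=1$ if $(a,i)$ occurs in it, and $\sigma_i^a=-1$ otherwise. Under $p$, let $j$ be uniform, and given $j$ let the signs $s_a$ be independent with means $C(\sigma^a)_j/B$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign, so $KL(p\|p_0)\le1$. Also $\langle\hat z_t^\beta\rangle_p=C(\sigma^a)_{j_t}$.

On a sampled input, (G2) gives $h_p(x,y)\le-\gamma(|y|/L+\partial(y))$. Every $y\ne\mathbf 0$ has $|y|=L$ or $\partial(y)\ge1$, so the margin is at least $\gamma$. On any other input, the running products form a labeling with no zeros and score $\gamma>0=h_p(x,\mathbf 0)$. Thus, for every sample,
$$\Pr_{\mathcal D}(\mathrm{mar}_p\le\gamma/2)=0,\qquad\Pr_Q(\mathrm{mar}_p\le0)\ge1/2.$$

On the other hand, $\gamma^{-2}/N=O(\tau^2/k)=O(L^{2/d-1})$ and $\ln N=O(\ln L)$. The modified complexity term, at margin $\gamma/2$ and $\delta=1/2$, therefore tends to zero. ∎

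### B.3 Proof of Theorem 12

We use short PCPs of proximity (Mie, 2009, building on Ben-Sasson and Sudan, 2008, and Dinur, 2007). The statement is as follows. Let $\mathcal L$ be a language in nondeterministic quasilinear time, and let $\delta>0$. There is a verifier that non-adaptively reads at most $r=O(1)$ bits of a word and of a proof of quasilinear length. Every word in $\mathcal L$ has a proof that is always accepted. If the word is at relative distance at least $\delta$ from $\mathcal L$, then every proof is rejected with probability at least $1/2$.

*The tests.* Take codes $C:\{\pm1\}^k\to\{\pm1\}^n$ with constant rate, relative distance $\delta_0>0$ and quasilinear encoding time, such as those of Justesen (1972). Let $e^i$ be the message whose only $-1$ is at position $i$. Put
$$z(\sigma,i)=(C(\sigma),C(e^i)),\qquad\mathcal L=\{z(\sigma,i):\sigma_i=-1\}.$$
If $\sigma_i=1$, then $z(\sigma,i)$ differs from every member of $\mathcal L$ in at least $\delta_0n$ positions. Apply the result above with $\delta=\delta_0/4$.

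Let $n'$ be the combined length of word and proof. Sample $L=8n'$ runs of the verifier and call them tests. By Hoeffding's inequality, a string whose word is $\delta$-far from $\mathcal L$ fails fewer than $L/4$ tests with probability at most $e^{-n'}$. There are $2^{n'}$ strings, so we can fix the tests so that every such string fails at least $L/4$ of them. Note that $k\le L\le k(\ln k)^{O(1)}$.

Call a position in the first half of the word *heavy* if more than $2rL/(\delta_0n)$ tests read it. Call all other positions of the word *light*. At most $\delta_0n/2$ positions are heavy. So if $\sigma_i=1$, any word that agrees with $z(\sigma,i)$ on the light positions is $\delta$-far from $\mathcal L$.

*The graph.* There is a constant $\Delta_0$ such that every finite set carries a graph of degree at most $\Delta_0$ in which each subset $U$ of at most half the vertices has at least $|U|$ outgoing edges. The sites of $G$ are the tests. Place one such expander on all the sites. For each position $j$ of word or proof, place another on the tests that read $j$. Let $G$ be the union of these graphs, which has degree at most $(r+1)\Delta_0$.

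The labels are $\{0\}\cup\{\pm1\}^r$. A nonzero label claims a value for each bit that the test reads. Let $P(y;z)$ be the sum of four counts:

1. edges of the global expander with exactly one zero endpoint;
2. sites whose nonzero label fails their test;
3. over all $j$, edges of the $j$-th expander whose endpoints are nonzero and claim different values for bit $j$;
4. pairs of a nonzero site and a light position $j$ for which the site claims a value other than $z_j$.

We extend the last count affinely in $z$. Then $P$ is a network on $G$, and $P(\mathbf 0;z)=0$.

*Soundness.* Let $A_1=2+r+r\Delta_0$. We claim that if $z=z(\sigma,i)$ and $\sigma_i=1$, then $P(y;z)\ge|y|/(4A_1)$ for all $y$.

If $|y|\le L/2$, the first count is at least $|y|$. Otherwise it is at least the number of zero sites. In that case give each zero site an arbitrary nonzero label, and call the result $y'$. Each changed site adds at most $1+r\Delta_0+r$ to the last three counts, so $P(y';z)\le A_1P(y;z)$.

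Form a string that equals $z$ on the light positions and follows the majority claim of $y'$ elsewhere. By expansion, the number of claims that disagree with this string is at most the sum of the third and fourth counts for $y'$. If the string fails a test, then the label of that test either fails it too or disagrees with the string. The string fails at least $L/4$ tests, so $P(y';z)\ge L/4$. This proves the claim.

*The model.* Put $\psi(y;z)=|y|-8A_1P(y;z)$, and consider $z=z(\sigma,i)$. If $\sigma_i=1$, the claim gives $\psi\le-|y|$. If $\sigma_i=-1$, a correct proof gives a labeling with $\psi=L$, so every maximizer has $|y|=L$.

Let the input be a uniform $i\in[k]$, with correct output $\mathbf 0$. Use the prior and the sample-dependent posterior from the proof of Lemma 9. For $w=(j,s)$, let $\hat z(w)\in\mathbb R^n$ equal $ns$ at coordinate $j$ and $0$ elsewhere, and put
$$F(i,y;w)=\frac\gamma L\,\psi\big(y;(\hat z(w),C(e^i))\big).$$
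On $[-1,1]^{2n}$ we have $|\psi|=O(L)$. The slope of $\psi$ in each of the first $n$ coordinates is $O(L/n)$, because heavy positions do not enter the fourth count. So $|F|\le1$ for a sufficiently small constant $\gamma$.

Finally, $h_p(i,y)=(\gamma/L)\psi(y;z(\sigma,i))$. Every sampled index has zero slack, and every other index has Hamming loss $1$. Hence $R(p)\ge2/3$ whenever $N\le k/3$, and $k/3\ge L/(\ln L)^A$ for a suitable constant $A$. ∎
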